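\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\ee}{\mathbf e}
\newcommand{\zz}{\mathbf z}
\newcommand{\ww}{\mathbf w}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Carleman-Fourier linearization of non-analytic fields]{Carleman-Fourier linearization of scalar dynamical systems with non-analytic periodic fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how far analyticity can be relaxed in the Carleman-Fourier linearization of a real scalar system $\dot x=g(x)$ with a periodic Lipschitz field. If $g$ is nowhere analytic, the finite-section approximations diverge exponentially at every positive time, for almost every initial state. Hence no subexponential bound on the Fourier coefficients guarantees convergence. For every non-analytic $g$, we express the growth exponent of the worst-case error, to first order in time, through the Hilbert transform of $g$. For $C^{1,\alpha}$ fields, convergence on a time range, uniform in the initial state, forces analyticity except at finitely many stable equilibria per period, at which the Hilbert transform is maximal. Such exceptions do occur. For smooth fields whose Hilbert transform has one maximum point per period, of finite order, we give a necessary and sufficient condition for this convergence. As an application, we construct a smooth coupling of two oscillators for which the approximation converges on a time range when the natural frequencies agree, and diverges at all small positive times otherwise.
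\end{abstract}

\maketitle

\section{Introduction}

Carleman linearization replaces a nonlinear dynamical system by an infinite linear one, which is truncated for computation. For polynomial and analytic vector fields, error bounds for these finite sections are given in \cite{Amini,Boreale,Forets}, and their divergence at large times is studied in \cite{Das,Zhu}. For periodic vector fields, Motee and Sun \cite{MS} introduced Carleman-Fourier linearization, which uses the exponentials of the state and of its negative as separate variables. The method has been extended to complex systems \cite{CMS1}, solved exactly for a field with one harmonic \cite{CMS2}, and used in a quantum algorithm \cite{Katz}.

Consider the real scalar system
\begin{equation}\label{system}
\dot x=g(x)=\sum_{n\in\Z}g_ne^{inx},\qquad x(0)=x_0 .
\end{equation}
Throughout, $g$ is real, $2\pi$-periodic, Lipschitz and nonconstant. Under the condition
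\begin{equation}\label{decay}
|g_n|\le Dr^{|n|}\ \ \text{for all } n\in\Z,\qquad D>0,\ 0<r<1,
\end{equation}
it is shown in \cite[Theorem 3.1]{MS} that the finite sections converge exponentially, uniformly in $x_0$, for
\begin{equation}\label{T0}
0\le t<T_0=\frac1{2D}\big(r^{-1/2}-1\big)^2 .
\end{equation}

Condition \eqref{decay} holds for some $D$ and $r$ exactly when $g$ is real analytic, and the fields in \cite{CMS1,CMS2,Katz} are analytic too. Classical Carleman linearization needs such a hypothesis because it is built from a Maclaurin series. Carleman-Fourier linearization is built from Fourier coefficients, and the Fourier series of every Lipschitz field converges absolutely. One might therefore expect a smooth field to give convergence at a slower rate.

In this paper, we show that this expectation fails, apart from a narrow class of exceptions. The deciding quantity is the Hilbert transform
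\[
\tilde g(x)=-i\sum_{n\in\Z}\operatorname{sgn}(n)\,g_ne^{inx}.
\]
Let $S$ be the closed set of points at which $g$ is not real analytic. If $S\neq\emptyset$, the error $E_N(t)$ of the $N$-th section, maximized over $x_0$, satisfies
\[
\limsup_{N\to\infty}\frac{\ln E_N(t)}{N}=\frac t2\Big(\max_{\R}\tilde g-\min_S\tilde g\Big)+o(t)\quad\text{as } t\downarrow0;
\]
see Theorem \ref{rate.thm}. If $S=\R$, divergence occurs at every $t>0$ for almost every $x_0$. It follows that \eqref{decay} is the weakest upper bound on $|g_n|$ that guarantees convergence; see Theorem \ref{nowhere.thm} and Corollary \ref{decay.cor}.

The formula leaves room for singularities at the maximum points of $\tilde g$. For $C^{1,\alpha}$ fields, convergence on a time range further requires these singular points to be stable equilibria; see Theorem \ref{sink.thm}. In the other direction, every finite set modulo $2\pi$ is the singular set of a smooth field whose sections converge on a time range. For a smooth field whose Hilbert transform has one maximum point per period, of finite order and located at an equilibrium, the exact condition for convergence is
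\begin{equation}\label{criterion0}
\big(\max\tilde g-\tilde g(x)\big)^n\,|g^{(n)}(x)|\le C^{n+1}n!\qquad(x\in\R,\ n\ge0);
\end{equation}
see Theorem \ref{criterion.thm} and its corollaries.

Our starting point, that a triangular finite section is a Taylor polynomial of the flow, is known; see \cite[Lemma 23]{Das} for Carleman linearization and \cite[Section 5]{CMS2} for a Carleman-Fourier example. The idea that solvability of a non-hyperbolic problem forces analyticity of its data goes back to Hadamard, and is developed for nonlinear equations in \cite{LMX,Metivier}. Our necessity arguments are in that spirit, although they use no results from those papers. We know of no earlier necessary regularity condition for Carleman-Fourier linearization, nor of a convergence theorem for its sections with a non-analytic field.

\section{Finite sections and the lifted flow}

The finite section of order $N\ge1$ in \cite{MS} has unknowns $y_{k,l}$, where $k,l\ge0$ and $1\le k+l\le N$, and reads
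\begin{equation}\label{section}
\dot y_{k,l}=i(k-l)\Big(g_0y_{k,l}+\sum_{n=1}^{N-k-l}\big(g_ny_{k+n,l}+g_{-n}y_{k,l+n}\big)\Big),
\quad y_{k,l}(0)=e^{i(k-l)x_0}.
\end{equation}
Its primary block consists of $y_N(t,x_0):=y_{1,0}(t)$ and the complex conjugate $y_{0,1}(t)$. Define
\[
E_N(t)=\sup_{x_0\in\R}\big|y_N(t,x_0)-e^{ix(t)}\big|
\quad\text{and}\quad
\Lambda(t)=\limsup_{N\to\infty}\frac{\ln E_N(t)}N .
\]
We say that the sections \emph{converge on a time range} if $E_N(t)\to0$ for all $t$ in some interval $[0,T]$ with $T>0$. Exponential divergence always means exponential growth along a subsequence.

Let $\D$ be the open unit disk and $B(z,\sigma)$ the open disk with center $z$ and radius $\sigma$. For $\zz=(z_1,z_2)$, set
\[
G(\zz)=g_0+\sum_{n\ge1}\big(g_nz_1^n+g_{-n}z_2^n\big).
\]
Since $\sum|g_n|<\infty$, this function is holomorphic on $\D^2$ and continuous on its closure. The \emph{lifted system} is
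\begin{equation}\label{lifted}
\dot z_1=iz_1G(\zz),\qquad \dot z_2=-iz_2G(\zz).
\end{equation}
It fixes the origin, conserves $z_1z_2$, and is invariant under $(z_1,z_2)\mapsto(\bar z_2,\bar z_1)$.

Let $\Phi_t=(Z_1,Z_2)$ be the germ at the origin of its time-$t$ map, and write $Z_1=\sum_{k\ge1}P_k$ with $P_k$ homogeneous of degree $k$. Let $\rho(t)$ be the supremum of the radii $\rho$ for which $\Phi_t$ extends holomorphically to $\rho\D^2$. Finally, put
\[
\ee(x)=(e^{ix},e^{-ix}),\qquad p_k(x)=P_k(\ee(x)),\qquad \|P_k\|=\sup_{\D^2}|P_k|.
\]

\begin{proposition}\label{taylor.prop}
For every $t\ge0$,
\[
y_N(t,x_0)=\sum_{k=1}^Np_k(x_0),\qquad \sup_{\R}|p_k|=\|P_k\|,\qquad \Lambda(t)=-\ln\rho(t).
\]
\end{proposition}

The Hilbert transform enters through the functions
\[
\Delta(x)=\tfrac12\big(\max\tilde g-\tilde g(x)\big)
\quad\text{and}\quad
h(z)=\tfrac12\big(\max\tilde g+ig_0\big)+i\sum_{n\ge1}g_nz^n .
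\]
Direct substitution gives
\begin{equation}\label{h}
h(e^{ix})=\Delta(x)+\tfrac i2g(x),\qquad iG(\zz)=h(z_1)-\overline{h(\bar z_2)}.
\end{equation}
In particular, $\re h$ is positive on $\D$ and has infimum zero. Moreover, $h$ extends holomorphically across $e^{ia}$ if and only if $a\notin S$. For the ``if'' part, apply Schwarz reflection to $h(e^{i\zeta})-\frac i2g(\zeta)$.

In the variables $u=z_1$ and $v=\bar z_2$, the lifted system takes the symmetric form
\begin{equation}\label{uv}
\dot u=u\big(h(u)-\overline{h(v)}\big),\qquad \dot v=v\big(h(v)-\overline{h(u)}\big),
\end{equation}
and therefore
\begin{equation}\label{radial}
\frac d{dt}\ln|u|=\re h(u)-\re h(v).
\end{equation}
Thus $\Delta(a)$ is the largest outward speed with which $u$ can reach $e^{ia}$. When $a\in S$ and $\Delta(a)>0$, the flow carries interior points of $\D^2$ onto a singularity of the field.

\section{Divergence of the finite-section approximation}

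We first measure the divergence caused by this mechanism. Proposition \ref{taylor.prop} and all theorems are proved in Section \ref{proofs.section}.

\begin{theorem}\label{rate.thm}
Let $g$ be Lipschitz with $S\neq\emptyset$, and set $\gamma=\max_S\Delta$. Then $\Lambda(t)\ge0$ for all sufficiently small $t>0$, and
\[
\lim_{t\downarrow0}\frac{\Lambda(t)}t=\gamma .
\]
\end{theorem}

Hence $E_N(t)$ decays exponentially on a time range only if \eqref{decay} holds. Reversing time replaces $g$ by $-g$, and the functions $\Delta$ of these two fields add up to a positive constant. So convergence on a two-sided range $[-T,T]$, at any rate, also forces \eqref{decay}.

For nowhere analytic fields, we need neither small times nor a worst initial state.

\begin{theorem}\label{nowhere.thm}
Let $g$ be Lipschitz with $S=\R$. Then for every $t>0$,
\begin{equation}\label{ae}
\limsup_{N\to\infty}|y_N(t,x_0)|^{1/N}>1\quad\text{for almost every } x_0\in\R .
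\end{equation}
\end{theorem}

\begin{corollary}\label{decay.cor}
Let $D_n\ge0$, $n\ge0$, satisfy $\limsup D_n^{1/n}\ge1$. There is a $C^\infty$ field with $|g_n|\le D_{|n|}$ for all $n$, such that \eqref{ae} holds for every $t>0$.
\end{corollary}

\begin{proof}
Choose $n_j\ge1$ with $n_{j+1}\ge2n_j$ and $\liminf_jD_{n_j}^{1/n_j}\ge1$. The field
\[
g(x)=\sum_j\min\big(D_{n_j},e^{-\sqrt{n_j}}\big)\cos n_jx
\]
is smooth, and the series of $h$ has radius of convergence one. Hadamard's gap theorem gives $S=\R$.
\end{proof}

To treat the case $\gamma=0$, define
\[
M=\{a\in\R:\Delta(a)=0\}\quad\text{and}\quad M_0=\{a\in M:g(a)=0\}.
\]

\begin{theorem}\label{sink.thm}
Let $g\in C^{1,\alpha}$ for some $0<\alpha<1$. Then $g'<0$ on $M$, so that $M_0$ consists of finitely many exponentially stable equilibria per period. If $S\not\subset M_0$, then $\Lambda(t)>0$ for all sufficiently small $t>0$.
\end{theorem}

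\section{Convergence for fields with singular equilibria}

We now ask which singularities at $M_0$ are compatible with convergence.

\begin{theorem}\label{criterion.thm}
Let $g\in C^\infty$. Assume that $M=M_0$ and that $\Delta$ vanishes to the same finite order $2m$ at all points of $M$. Then the following statements are equivalent.
\begin{itemize}
\item[(i)] There is a constant $C$ such that
\begin{equation}\label{criterion}
\Delta(x)^n|g^{(n)}(x)|\le C^{n+1}n!\quad\text{for all } x\in\R\text{ and } n\ge0 .
\end{equation}
\item[(ii)] There is $T>0$ such that $\sup_{0\le t\le T}E_N(t)=O(N^{-q})$ for every $q>0$.
\item[(iii)] There are arbitrarily small $t>0$ at which $E_N(t)$ is bounded by a polynomial in $N$.
\end{itemize}
\end{theorem}

For these fields and small $t>0$, the error thus either decays faster than every power of $N$ or is bounded by none. Combining Theorems \ref{sink.thm} and \ref{criterion.thm} with \cite[Theorem 3.1]{MS} gives the following criterion.

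\begin{corollary}\label{generic.cor}
Let $g\in C^\infty$, and suppose that $\tilde g$ has exactly one maximum point $a$ modulo $2\pi$, at which $\Delta$ vanishes to finite order. The sections converge on a time range if and only if either $g$ is analytic, or $g(a)=0$ and \eqref{criterion} holds.
\end{corollary}

The finiteness in Theorem \ref{sink.thm} cannot be improved.

\begin{corollary}\label{finite.cor}
A $2\pi$-periodic set is the singular set of a $C^\infty$ field whose sections converge on a time range if and only if it is finite modulo $2\pi$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{sink.thm}, and the empty set is covered by \cite{MS}. Given distinct points $\zeta_1,\dots,\zeta_d$ on the unit circle, set
\[
h_0(z)=\Big(1+\sum_{j=1}^d\frac{\zeta_j+z}{\zeta_j-z}\Big)^{-1},\qquad
\phi(z)=\exp\Big(-\sum_{j=1}^d(1-\bar\zeta_jz)^{-1/2}\Big).
\]
The function $h_0$ is holomorphic near $\overline\D$. Its zeros there are the $\zeta_j$, they are simple, and $\re h_0=|h_0|^2$ on the circle. The function $\phi$ is holomorphic and bounded by one off the rays $\zeta_j[1,\infty)$. It is smooth on $\overline\D$ and vanishes to infinite order at each $\zeta_j$, so it does not extend across these points.

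For small $\epsilon>0$, the real part of $h=h_0+\epsilon\phi$ is comparable to $|h_0|^2$ on the circle. Hence $h$ is the function associated with $g(x)=2\im h(e^{ix})$. The sets $S$, $M$ and $M_0$ all consist of the arguments of the $\zeta_j$, and $m=1$. Cauchy's estimates on disks of radius comparable to $\operatorname{dist}(x,M)$ give \eqref{criterion}.
\end{proof}

Our results also give information inside the class \eqref{decay}. The analytic field
\[
g^{[r]}(x)=\sum_{n\in\Z}r^{|n|}g_ne^{inx},\qquad 0\le r<1,
\]
satisfies \eqref{decay} with $D=\max|g_n|$, and the range \eqref{T0} is of order $(1-r)^2$ as $r\uparrow1$. Let $\Lambda^{[r]}$ be its error exponent, and let $T(r)=\inf\{t>0:\Lambda^{[r]}(t)\ge0\}$ be its true range of exponential convergence.

\begin{corollary}\label{range.cor}
If $g$ is Lipschitz, $S\ne\emptyset$ and $\gamma>0$, then $T(r)\sim(1-r)/\gamma$ as $r\uparrow1$. If $g$ satisfies the hypotheses and statement {\rm(i)} of Theorem \ref{criterion.thm}, then $\inf_{0<r<1}T(r)>0$.
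\end{corollary}

\begin{proof}
The lifted flow of $g^{[r]}$ is $r^{-1}\Phi_t(r\zz)$, so $\Lambda^{[r]}=\Lambda+\ln r$. Now apply Theorems \ref{rate.thm} and \ref{criterion.thm}.
\end{proof}

\section{Applications: Kuramoto model with non-analytic coupling}

Consider two oscillators of Kuramoto type \cite{Kuramoto} with an odd periodic coupling function $\Gamma$,
\[
\dot\theta_1=\omega_1+\tfrac K2\Gamma(\theta_2-\theta_1),\qquad
\dot\theta_2=\omega_2+\tfrac K2\Gamma(\theta_1-\theta_2),\qquad K\neq0 .
\]
We linearize the equation for the phase difference $x=\theta_1-\theta_2$,
\[
\dot x=\omega-K\Gamma(x),\qquad\omega=\omega_1-\omega_2 .
\]
For analytic $\Gamma$, the sections converge on a time range for all $\omega$ and $K$ by \cite{MS}.

First take the triangular coupling $\Gamma(x)=\arcsin(\sin x)$, for which $S=\pi/2+\pi\Z$. Its Hilbert transform satisfies
\[
\tilde\Gamma(x)=-\frac4\pi\sum_{k\ge0}\frac{(-1)^k\cos(2k+1)x}{(2k+1)^2},\qquad
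\tilde\Gamma'(x)=\frac1\pi\ln\frac{1+\sin x}{1-\sin x}.
\]
It vanishes on $S$ and has extreme values $\pm4\mathcal C/\pi$, where $\mathcal C$ is Catalan's constant. By Theorem \ref{rate.thm}, for every $\omega$,
\[
\Lambda(t)=\frac{2\mathcal C}\pi|K|\,t+o(t).
\]

Next fix $\beta>0$ and take
\[
\Gamma(x)=\sin x\,\Big(1+\epsilon\,e^{-(\ln w)^2}\cos(w^\beta)\Big),\qquad w=\frac1{|\sin(x/2)|}.
\]
The perturbation of $\sin x$ is smooth, is analytic off $2\pi\Z$, and vanishes to infinite order on $2\pi\Z$. Thus $S=2\pi\Z$. The function $-\tilde\Gamma$ is even and tends to $\cos x$ in $C^2$ as $\epsilon\to0$. Fix $\epsilon>0$ so small that its only maximum point modulo $2\pi$ is $0$, and this maximum is nondegenerate. Four cases arise.

\smallskip
\emph{(a) If $K>0$, $\omega=0$ and $\beta\le1$, the error decays faster than every power of $N$ on a time range.} Here $\Delta(x)$ is comparable to $x^2$ on $[-\pi,\pi]$. On the disks $B(x,cx^2)$ with $c$ small, the continuations of $w$ and $w^\beta$ vary by $O(1)$. So $\Gamma$ is uniformly bounded on them, which gives \eqref{criterion}.

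\smallskip
\emph{(b) If $K>0$, $\omega=0$ and $\beta>1$, the error is bounded by no polynomial in $N$, for each small $t>0$.} For any $c>0$, the modulus of $\im w^\beta$ at $x+icx^2$ is of order $x^{1-\beta}$ as $x\downarrow0$. So $\Gamma$ is unbounded along this curve, whereas \eqref{criterion} would bound it for small $c$.

\smallskip
\emph{(c) If $K>0$ and $\omega\neq0$, the error diverges exponentially for each small $t>0$.} In this case $M_0=\emptyset$, and Theorem \ref{sink.thm} applies.

\smallskip
\emph{(d) If $K<0$, then $\Lambda(t)=\gamma t+o(t)$ with $\gamma=|K|(1+O(\epsilon))$.} Now the singular point minimizes $\tilde g$, and Theorem \ref{rate.thm} applies.

\smallskip
For $\omega=0$ and $\beta\le1$, changing the sign of $K$ leads from (a) to (d) and leaves every $|g_n|$ unchanged. So the moduli of the Fourier coefficients do not determine whether the sections converge on a time range.

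\section{Proofs}\label{proofs.section}

Let $\mathcal O_t$ be the open set of points whose solutions of \eqref{lifted} remain in $\D^2$ during $[0,t]$. We repeatedly use the following consequence of the identity theorem.

\smallskip
\noindent(P)\ \emph{If $\Phi_t$ extends holomorphically to a domain $W\ni0$, the extension equals the time-$t$ map near every path in $W\cap\mathcal O_t$ that starts at the origin.}

\smallskip
For $0\le\lambda<1$ and real $x_0$, the solution of \eqref{lifted} starting at $\lambda\ee(x_0)$ is
\begin{equation}\label{real}
\lambda\ee(x_\lambda(t)),\quad\text{where }\dot x_\lambda=g^{[\lambda]}(x_\lambda),\ x_\lambda(0)=x_0 .
\end{equation}
So (P) applies to these real segments. Also, $x_\lambda(t)\to x(t)$ as $\lambda\uparrow1$ by Gronwall's inequality.

Translating $g$ rotates the variables $z_1,z_2$. Replacing $g(x)$ by $-g(-x)$ exchanges them and replaces $\Delta(x)$ by $\Delta(-x)$. Neither operation changes $E_N(t)$.

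\subsection{Proof of Proposition \ref{taylor.prop}}
The germs $Z_1^kZ_2^l$ satisfy the differential equations \eqref{section} with the sum extended to infinity, and they vanish to order $k+l$ at the origin. Hence their Taylor polynomials of degree $N$ satisfy the truncated equations. Evaluating at $\ee(x_0)$ gives the initial values in \eqref{section}, and the first identity follows.

Every point with $|z_1|=|z_2|=1$ has the form $\lambda\ee(x)$ with $|\lambda|=1$ and $x$ real. Homogeneity and the maximum principle give the second identity.

Since $Z_2(z_1,z_2)=\overline{Z_1(\bar z_2,\bar z_1)}$, Cauchy's estimates give $\limsup\|P_k\|^{1/k}=1/\rho(t)$. The inequality
\begin{equation}\label{PE}
\|P_N\|\le E_N(t)+E_{N-1}(t)
\end{equation}
yields $\Lambda(t)\ge-\ln\rho(t)$. If $\rho(t)\le1$, the reverse inequality follows from $E_N(t)\le1+\sum_{k\le N}\|P_k\|$. If $\rho(t)>1$, letting $\lambda\uparrow1$ in \eqref{real} gives $\sum_kp_k(x_0)=e^{ix(t)}$, and we use $E_N(t)\le\sum_{k>N}\|P_k\|$. \qed

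\subsection{A continuation lemma}
The next lemma turns regularity of the flow into regularity of the field.

\begin{lemma}\label{key.lem}
Suppose that $\Phi_t$ extends holomorphically to a domain $W$ with $0\in W\subset\D^2$. Let $J$ be its Jacobian determinant, and let $W_0$ be the component of $W\cap\Phi_t^{-1}(\D^2)$ containing the origin. Let $\zz^0\in W\cap\overline{W_0}$ and $\ww=\Phi_t(\zz^0)$. If $J(\zz^0)\ne0$ or $G(\ww)\neq0$, then neither $w_1$ nor $\bar w_2$ belongs to $e^{iS}$.
\end{lemma}

\begin{proof}
The field \eqref{lifted} has divergence $i(z_1\partial_1-z_2\partial_2)G$. Along solutions, $\dot G$ equals $G$ times this divergence. Liouville's formula therefore gives
\begin{equation}\label{GJ}
G\circ\Phi_t=JG
\end{equation}
near the origin, and hence on $W_0$. By continuity, $G(\ww)\ne0$ implies $J(\zz^0)\ne0$.

Thus $\Phi_t$ maps a neighborhood of $\zz^0$ biholomorphically onto a bidisk $\Pi$ centered at $\ww$. The local preimage of the convex set $\Pi\cap\D^2$ is connected and meets $W_0$, so it lies in $W_0$. By \eqref{GJ}, the function $(JG)\circ\Phi_t^{-1}$ extends $G$ holomorphically to $\Pi$. Fixing one variable in \eqref{h} shows that $h$ extends to neighborhoods of $w_1$ and $\bar w_2$.
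\end{proof}

\subsection{Proof of Theorem \ref{rate.thm}}
\emph{Upper bound.} Fix $\epsilon>0$. The closed set $A=\{\Delta\ge\gamma+\epsilon\}$ is disjoint from $S$. For small $\delta>0$, the function $h$ extends boundedly and holomorphically to
\[
\Omega=\D\cup\bigcup_{a\in A}B(e^{ia},3\delta),
\]
with $\re h>-\epsilon$ on $\Omega$. By uniform continuity, we may also assume that $\re h<\gamma+2\epsilon$ on $\D\cap B(e^{ia},3\delta)$ for every $a\notin A$. Let $C$ bound the speeds in \eqref{uv} on $\Omega^2$, and let $Ct<\delta$.

Take a solution with $|u(0)|,|v(0)|<e^{-(\gamma+3\epsilon)t}$. While it exists in $\Omega^2$ during $[0,t]$, each coordinate moves by at most $Ct$. If $|u(0)|\le1-2\delta$, then $|u|\le1-\delta$. Otherwise $u$ stays within distance $2\delta+Ct<3\delta$ of $e^{ia}$, where $a=\arg u(0)$. If $a\in A$, this confines $u$ to a compact subset of $\Omega$. If $a\notin A$, then \eqref{radial} gives $|u|\le|u(0)|e^{(\gamma+3\epsilon)t}<1$.

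The same holds for $v$, so the solution exists on $[0,t]$. It depends holomorphically on $(z_1,z_2)$, and we conclude that $\Lambda(t)\le(\gamma+3\epsilon)t$.

\smallskip
\emph{Lower bound when $\gamma>0$.} Fix $0<\epsilon<\gamma/2$, a point $a\in S$ with $\Delta(a)=\gamma$, and $v_*\in\D$ with $\re h(v_*)<\epsilon$. Choose $\delta>0$ such that $|v_*|<1-2\delta$ and
\[
\re h<\epsilon\ \text{ on } B(v_*,\delta),\qquad \re h>\gamma-\epsilon\ \text{ on }\D\cap B(e^{ia},3\delta).
\]
Let $C$ bound the speeds on $\D^2$. Take $t>0$ with $Ct<\delta$ and $\rho_0:=e^{-(\gamma-2\epsilon)t}>1-\delta$.

In the variables $(u,v)$, consider the path $(0,sv_*)$, $0\le s\le1$, followed by $(se^{ia},v_*)$, $0\le s<1$. Solve \eqref{uv} backward for time $t$ from each of its points. A coordinate that starts with modulus at most $1-2\delta$ keeps modulus at most $1-\delta$. On the second leg with $s>1-2\delta$, the quantity $\ln|u|$ decreases at rate at least $\gamma-2\epsilon$ by \eqref{radial}. We obtain a path in $\mathcal O_t\cap\rho_0\overline\D^2$ that starts at the origin.

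Suppose that $\rho(t)>\rho_0$, and take $W=\min(\rho(t),1)\D^2$. By (P), the new path lies in $W_0$. As $s\uparrow1$, it has an accumulation point $\zz^0\in W$, whose image is $\ww=(e^{ia},\bar v_*)$. Since $\re(iG(\ww))>\gamma-\epsilon>0$, Lemma \ref{key.lem} contradicts $a\in S$. Hence $\Lambda(t)\ge(\gamma-2\epsilon)t$.

\smallskip
\emph{Lower bound when $\gamma=0$.} Take $a\in S$. On the invariant line $z_2=0$, the system is $\dot z_1=V(z_1)$ with $V(z)=z(h(z)-\overline{h(0)})$. Near $e^{ia}$, the quantity $\ln|z_1|$ decreases at rate at least $\re h(0)/2$. So for small $t>0$, the solutions starting on the radius $[0,e^{ia})$ stay in $\D$ and end in a compact subset of $\D$.

If $\rho(t)>1$, then $F=Z_1(\cdot,0)$ is holomorphic near $\overline\D$ and maps the closed radius into $\D$. The identity $VF'=V\circ F$ holds near the origin and continues along the radius. It extends $V$ meromorphically across $e^{ia}$. As $V$ is bounded on $\D$, there is no pole at $e^{ia}$, which contradicts $a\in S$. Hence $\Lambda(t)\ge0$. \qed

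\subsection{Proof of Theorem \ref{nowhere.thm}}
Fix $t>0$. Since $|p_k(x)|\le\|P_k\|e^{k|\im x|}$, the subharmonic functions $\psi_k=k^{-1}\ln^+|p_k|$ are locally uniformly bounded on $\C$. Let $\psi=\limsup\psi_k$, and let $\psi^*$ be its upper semicontinuous regularization.

We use two standard facts \cite[Section 3.4]{Ransford}. First, $\psi=\psi^*$ outside a polar set, and hence almost everywhere on $\R$. Second, by Hartogs' lemma, if $\psi^*(x_0)<\epsilon$, then $\psi_k<\epsilon$ on a fixed neighborhood of $x_0$ for all large $k$. As $p_N=y_N-y_{N-1}$, it suffices to show that $\psi^*$ has finitely many real zeros per period.

Let $x_0\in\R$ and $\psi^*(x_0)=0$. The map $(\lambda,x)\mapsto\lambda\ee(x)$ is locally biholomorphic for $\lambda\ne0$. By Hartogs' lemma, $\sum P_k$ therefore converges uniformly near each point of the disk $\{\lambda\ee(x_0):\lambda\in\D\}$. By symmetry, so does the series of $Z_2$. Thus $\Phi_t$ extends to a domain $W\subset\D^2$ containing this disk.

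Use the notation of Lemma \ref{key.lem}. As $J(0)=1$, the set $W'=W\setminus\{J=0\}$ is connected and dense in $W$. Since $S=\R$, the lemma shows that every point of $W'\cap\overline{W_0}$ is mapped into $\D^2$, and so belongs to $W_0$. Hence $W'\subset W_0$, and $|Z_1|,|Z_2|\le1$ on $W$.

Schwarz's lemma now gives $|Z_j(\lambda\ee(x_0))|\le|\lambda|$ for $j=1,2$. The product of these two functions is $\lambda^2$, so both inequalities are equalities and both functions are linear. Therefore $p_k(x_0)=0$ for all $k\ge2$.

It remains to show that some trigonometric polynomial $p_k$, $k\ge2$, is nonzero. Otherwise $Z_1=e^{ig_0t}z_1$. Then \eqref{real} and continuity in $\lambda$ show that the time-$t$ map of $f=g^{[1/2]}$ is the translation by $g_0t$. If $f$ has a zero, this translation is the identity, which forces $f\equiv0$. If $f$ has no zero, its solutions have mean speed $g_0$, that is,
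\[
\Big(\frac1{2\pi}\int_0^{2\pi}\frac{dx}{f(x)}\Big)^{-1}=g_0=\frac1{2\pi}\int_0^{2\pi}f(x)\,dx .
\]
The equality case of the Cauchy-Schwarz inequality makes $f$ constant. In both cases $g$ is constant, a contradiction. \qed

\subsection{Proof of Theorem \ref{sink.thm}}
The Hilbert transform preserves $C^{1,\alpha}$ by Privalov's theorem \cite[Chapter III]{Zygmund}, so $h'$ is continuous on $\overline\D$. Harnack's inequality gives $\re h(se^{ia})\ge\frac{1-s}{1+s}\re h(0)$. For $a\in M$, it follows that
\[
g'(a)=2\,\partial_s\re h(se^{ia})\big|_{s=1}\le-\re h(0)<0 .
\]
The closed set $M_0$ is thus discrete, which proves the first assertion.

\smallskip
\emph{Choice of a singular point.} Let $S\not\subset M_0$. By Theorem \ref{rate.thm}, we may assume that $S\subset M$. After replacing $g(x)$ by $-g(-x)$ if necessary, there is $a\in S$ such that
\begin{equation}\label{upstream}
g(a)>0,\quad\text{and }\Delta\not\equiv0\text{ on }(a-\epsilon,a)\text{ for every }\epsilon>0 .
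\end{equation}
Indeed, if $M$ contains no interval, any point of $S\setminus M_0$ will do. Otherwise let $[b,c]$ be a maximal interval in $M$ with $b<c$. Then $\Delta$ is not analytic at $b$ or $c$, so both lie in $S$. Since $g(b)>g(c)$, we have $g(b)>0$ or $g(c)<0$, and we take the corresponding endpoint.

\smallskip
\emph{The time function.} In the coordinates $\zz=e^{-s}\ee(x)$, the lifted system reads $\dot s=0$, $\dot x=f(s,x):=G(e^{-s}\ee(x))$. By \eqref{h}, for real $x$,
\[
f(0,x)=g(x),\qquad\partial_sf(0,x)=2\Delta'(x).
\]
Consider the convex domain
\[
Q=\{(s,x)\in\C^2:\ |s|<\delta,\ |\im x|<\re s,\ |\re x-a|<\delta\}.
\]
Take $\delta$ so small that $\re f>0$ on $\overline Q$ and $g'<0$ on $[a-\delta,a+\delta]$. The function
\[
\tau(s,x)=\int_a^x\frac{d\xi}{f(s,\xi)}
\]
is holomorphic on $Q$ and $C^1$ on $\overline Q$. It is injective in $x$ because $\re(1/f)>0$.

For each small $t>0$, there is $x_*\in(a-\delta,a)$ with $\tau(0,x_*)=-t$. Integration by parts and \eqref{upstream} give
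\[
\mu:=-\partial_s\tau(0,x_*)=-\int_{x_*}^a\frac{2\Delta'}{g^2}\,dx
=\frac{2\Delta(x_*)}{g(x_*)^2}-4\int_{x_*}^a\frac{\Delta g'}{g^3}\,dx>0 .
\]

\smallskip
\emph{A path to the singularity.} For $0\le\theta\le1$ and small $\epsilon>0$, put
\[
\sigma_\theta=1+\frac{i\theta}{\mu g(a)},\quad s_\theta=\epsilon\sigma_\theta,\quad X_\theta=a-i\theta s_\theta,\quad
\eta_\theta=g(x_*)\Big(\mu\sigma_\theta-\frac{i\theta\sigma_\theta}{g(a)}\Big).
\]
The number $\eta_\theta$ is real. Also $(s_\theta,X_\theta)\in Q$ for $\theta<1$, while $e^{-s_1+iX_1}=e^{ia}$. Expanding $\tau$ to first order at $(0,x_*)$ and $(0,a)$, we find
\[
\tau(s_\theta,x_*+\epsilon\eta)+t-\tau(s_\theta,X_\theta)=\epsilon\,\frac{\eta-\eta_\theta}{g(x_*)}+o(\epsilon),
\]
uniformly for $0\le\theta\le1$ and $|\eta-\eta_\theta|\le1/2$. Fix $\epsilon$ small. By Rouch\'e's theorem, the left side has exactly one zero in this disk, and it depends continuously on $\theta$. We obtain a path $\xi_\theta$, with $\xi_0$ real, such that
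\[
\tau(s_\theta,X_\theta)=\tau(s_\theta,\xi_\theta)+t,\qquad|\im\xi_\theta|<\epsilon/2 .
\]
In particular, $\zz_\theta=e^{-s_\theta}\ee(\xi_\theta)$ lies in $\D^2$ for all $\theta$, including $\theta=1$.

Suppose that $\rho(t)\ge1$, and take $W=\D^2$. The equation $\tau(s,X)=\tau(s,\xi)+t$ defines a holomorphic function $X(s,\xi)$ on the open subset of $Q$ where it has a solution with $(s,X)\in Q$. By (P) and \eqref{real},
\[
\Phi_t\big(e^{-s}\ee(\xi)\big)=e^{-s}\ee\big(X(s,\xi)\big)
\]
near the real point $(s_0,\xi_0)$. This identity continues along the path for $\theta<1$, so $\zz_\theta\in W_0$ for $\theta<1$. At $\theta=1$, the image $\ww=\Phi_t(\zz_\theta)$ has $w_1=e^{ia}$ and $G(\ww)=f(s_1,X_1)\neq0$. This contradicts Lemma \ref{key.lem}. Hence $\rho(t)<1$. \qed

\subsection{An interpolation lemma}
Both directions of Theorem \ref{criterion.thm} use the following estimate, whose constant does not depend on the size of the disk.

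\begin{lemma}\label{interp.lem}
Let $0<\sigma\le1$ and $q\ge0$. Let $F$ be holomorphic on $B(\zeta_0,\sigma)$ with $|F|\le A\sigma^{-q}$, and suppose that $|F^{(j)}|\le A_j$ on $B(\zeta_0,\sigma/4)$ for all $j\ge0$. Then for $n\ge0$ and $0<\theta<1$, we have $|F^{(n)}(\zeta)|\le C$ whenever $|\zeta-\zeta_0|\le\theta\sigma$, where $C$ depends only on $n,\theta,q,A$ and the $A_j$.
\end{lemma}

\begin{proof}
Subtract from $F$ its Taylor polynomial of degree $k-1$ at $\zeta_0$, whose derivatives are bounded in terms of the $A_j$. The remainder is $O(\sigma^k)$ on the small disk and $O(\sigma^{-q})$ on the large one. Put $\theta'=(1+\theta)/2$ and $\nu=\ln(1/\theta')/\ln4$. By the three circles theorem, the remainder is $O(\sigma^{\nu k-q})$ on $B(\zeta_0,\theta'\sigma)$. Choose $k$ with $\nu k\ge q+n$ and apply Cauchy's estimates.
\end{proof}

\subsection{Proof of Theorem \ref{criterion.thm}}
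Put $H(\zeta)=h(e^{i\zeta})$. As $g$ is smooth, every derivative of $H$ is bounded on the upper half-plane. Clearly (ii) implies (iii).

\smallskip
\emph{{\rm(i)} implies {\rm(ii)}.} For small $c_0>0$, condition \eqref{criterion} extends $g$, with a uniform bound, to the disks $B(x,\ell)$, where $x\notin M$ and $\ell=c_0\Delta(x)$. The formula $H(\zeta)=ig(\zeta)+\overline{H(\bar\zeta)}$ for $\im\zeta<0$ extends $H$ to the same disks. Apply Lemma \ref{interp.lem} with center $x+i\ell/4$, radius $3\ell/4$ and $\theta=2/3$. It bounds each derivative of $H$ on $B(x,\ell/4)$, uniformly in $x$. So for small $c>0$, every derivative of $h$ is bounded on
\[
U=\{se^{ix}:\ x\in\R,\ 0\le s<e^{c\Delta(x)}\}.
\]
Let $L$ bound $|zh'(z)|$ on $U$, and decrease $c$ so that $Lc\le1/2$. For $se^{ix}\in U$,
\begin{equation}\label{lip}
|h(se^{ix})-h(e^{ix})|\le L|\ln s| .
\end{equation}

By hypothesis, $\Delta$ is comparable to $\operatorname{dist}(\cdot,M)^{2m}$, and $h$ vanishes on $e^{iM}$. Hence $|h|^{2m}\le C\re h$ on the unit circle. This inequality extends to $\D$ by the maximum principle for subharmonic functions. With a larger $C$, it extends to the rest of $U$, where the right side of \eqref{lip} is at most $\Delta(x)/2$. Since also $|\Delta'|\le C\Delta^{1-1/(2m)}$, Young's inequality provides $C_1$ with
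\begin{equation}\label{young}
c\,|\Delta'(x)|\,|h(z)|\le C_1\Delta(x)+\re h(z)\qquad(x\in\R,\ z\in U).
\end{equation}

Fix $A>\max(3+2C_1,2L)$ and $T=c/A$. Take a solution of \eqref{uv} starting in $\D^2$, and $\eta>0$ with $|u(0)|,|v(0)|<e^{-\eta}$. Define
\[
b_u(t)=\ln|u|-At\,\Delta(\arg u)+\eta e^{-At},
\]
and define $b_v$ in the same way. A coordinate that vanishes identically is assigned the value $-\infty$. Both functions are negative at $t=0$. As long as both are nonpositive and $t\le T$, the solution stays in a compact subset of $U^2$.

Suppose that one of them, say $b_u$, is the first to reach zero, at a time $t\le T$. Write $x=\arg u(t)$. Then \eqref{lip} gives
\[
\re h(u)\le\tfrac32\Delta(x)+L\eta e^{-At}.
\]
Using $|\dot x|\le|h(u)|+|h(v)|$, \eqref{radial} and \eqref{young}, we obtain
\begin{align*}
\dot b_u&\le\re h(u)-\re h(v)+c|\Delta'(x)|\big(|h(u)|+|h(v)|\big)-A\Delta(x)-A\eta e^{-At}\\
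&\le(3+2C_1-A)\Delta(x)+(2L-A)\eta e^{-At}<0 .
\end{align*}
This is impossible at a first zero. So every solution starting in $\D^2$ remains in $U^2$ during $[0,T]$.

All derivatives of the field are bounded on $U^2$. By the variational equations, every derivative of $\Phi_t$ is bounded on $\D^2$, uniformly for $t\le T$. Apply Cauchy's estimates to the derivatives of $\lambda\mapsto Z_1(\lambda\ee(x_0))$. They give $\|P_k\|=O(k^{-q})$ for every $q$, uniformly for $t\le T$. Letting $\lambda\uparrow1$ in \eqref{real} identifies $\sum_kp_k(x_0)$ with $e^{ix(t)}$, and (ii) follows.

\smallskip
\emph{{\rm(iii)} implies {\rm(i)}.} By Theorem \ref{rate.thm}, we have $S\subset M$. So \eqref{criterion} holds outside any neighborhood of $M$, and it suffices to prove it near one point of $M$. Translate this point to $0$, so that $H(0)=0$. We shall follow a small disk that the flow pushes across the unit circle.

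\smallskip
\emph{Step 1: motion of a small disk.} Let $L$ bound $|H'|$ on the upper half-plane. Since $\Delta(x)/x^{2m}$ has a positive limit at $0$, there is $\kappa\in(0,1/2)$ such that
\begin{equation}\label{kappa}
|\Delta(b+\xi)-\Delta(b)|+\Delta(\xi)\le\tfrac14\Delta(b),\qquad\Delta(\theta b+\xi)\le\tfrac54\Delta(b)
\end{equation}
for all small real $b\neq0$, real $\xi$ with $|\xi|\le\kappa|b|$, and $0\le\theta\le1$. Fix a time $t$ from (iii) with
\[
\delta:=2Lt\le\min(\kappa/3,\,1/200).
\]
By \eqref{PE}, $\|P_k\|=O(k^q)$ for some $q\ge0$, and $\Phi_t$ is holomorphic on $\D^2$. From now on $b$ is small, and all constants are independent of $b$.

Put $\sigma=\Delta(b)/(100L)$, so that $\sigma=O(b^2)$ and $t\Delta(b)=50\delta\sigma$. On the strip $|\im\zeta|<\sigma$, define
\[
\zz_\theta(\zeta)=\big(e^{-\sigma+i\theta b+i\zeta},\ e^{-\sigma-i\zeta}\big)\in\D^2 .
\]
On this curve the lifted system is $\dot\zeta=f_\theta(\zeta)$, where
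\begin{equation}\label{ftheta}
if_\theta(\zeta)=H(\theta b+\zeta+i\sigma)-\overline{H(\bar\zeta+i\sigma)} .
\end{equation}
For $\zeta$ in the strip with $|\zeta|\le\kappa|b|$, we have $|f_\theta|\le3L|b|$, $|f_\theta'|\le2L$, and
\[
\big|\im f_\theta(\zeta)+\Delta(\theta b+\re\zeta)-\Delta(\re\zeta)\big|\le2L\sigma=\Delta(b)/50 .
\]
With \eqref{kappa}, this gives $|\im f_\theta|\le\frac32\Delta(b)$ and $\im f_1\le-\frac12\Delta(b)$.

During $[0,t]$, a solution starting in $B(0,\sigma/4)$ therefore moves by at most $\kappa|b|/2$, and its imaginary part changes by at most $75\delta\sigma\le3\sigma/8$. So it stays in the region just considered. Let $X$ be the time-$t$ map of $f_1$ on $B(0,\sigma/4)$. Each derivative of $X$ is bounded there, and
\begin{equation}\label{X0}
-75\delta\sigma\le\im X(0)\le-25\delta\sigma,\qquad|X'(0)|\ge e^{-\delta}\ge1-\delta .
\end{equation}

\smallskip
\emph{Step 2: enlarging the disk.} Write $\zz(\zeta)$ for the curve with $\theta=1$. The path $\theta\mapsto\zz_\theta(0)$ lies in $\mathcal O_t$ and starts at the real point $e^{-\sigma}\ee(0)$. By (P), the function $F(\zeta)=Z_1(\zz(\zeta))$ satisfies
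\[
F(\zeta)=e^{-\sigma+ib+iX(\zeta)}\quad\text{on }B(0,\sigma/4).
\]
On $B(0,(1-\delta)\sigma)$ we have $|F|\le\sum_k\|P_k\|e^{-k\delta\sigma}=O(\sigma^{-q-1})$. By Lemma \ref{interp.lem}, $F'$ and $F''$ are bounded on the disk $|\zeta|\le(1-2\delta)\sigma$. As $|F(0)|\to1$ when $b\to0$, the function $F$ stays away from zero there. So $X$ extends holomorphically to this disk, with bounded first and second derivatives, and
\[
X(\zeta)=X(0)+X'(0)\zeta+O(\sigma^2).
\]
By \eqref{X0} and Rouch\'e's theorem, $X$ has a holomorphic inverse on
\[
B_b=B\big(X(0),(1-4\delta)\sigma\big),
\]
with values in $B(0,(1-2\delta)\sigma)$.

\smallskip
\emph{Step 3: extending the field.} Near $0$ we have $f_1\circ X=f_1X'$. Thus $(f_1X')\circ X^{-1}$ is a bounded holomorphic function on $B_b$ that agrees with $f_1$ on the convex intersection of $B_b$ with the strip. By \eqref{X0}, the disk $B_b$ contains $B(\re X(0)-i\sigma,\delta\sigma)$. On the latter disk, $\bar\zeta+i\sigma$ lies in the upper half-plane. Hence \eqref{ftheta} extends $H$, with a uniform bound, to $B(b',\delta\sigma)$, where $b'=b+\re X(0)$.

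Cauchy's estimates give $|g^{(n)}(b')|\le Cn!\,(\delta\sigma)^{-n}$, while \eqref{kappa} gives $\Delta(b')\le125L\sigma$. This proves \eqref{criterion} at $b'$. Finally, $b'$ depends continuously on $b$ and $|b'-b|\le\kappa|b|$, so the points $b'$ cover a punctured neighborhood of $0$. At $0$ itself, \eqref{criterion} is trivial. \qed

\section{Conclusions and Discussions}

For real scalar periodic systems, the decay hypothesis of \cite{MS} is optimal among upper bounds on the Fourier coefficients. For Lipschitz fields, it is also necessary for exponential convergence on a time range and for convergence in both time directions. Slower convergence in forward time can survive singularities. For $C^{1,\alpha}$ fields these must lie at stable equilibria that maximize the Hilbert transform, and under the hypotheses of Theorem \ref{criterion.thm} the bound \eqref{criterion0} says exactly how strong they may be.

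The classification is not complete for all fields. We have not decided convergence when $\emptyset\ne S\subset M_0$ and the hypotheses of Theorem \ref{criterion.thm} fail, for example when $g$ has finite smoothness or $\tilde g$ has a flat maximum. The rigidity is also specific to scalar systems. For the shear flow $\dot x_1=g(x_2)$, $\dot x_2=0$, the lifted flow multiplies the variables $e^{\pm ix_1}$ by $e^{\pm itG}$, whose Taylor coefficients are absolutely summable. Its sections therefore converge at all times for every Lipschitz $g$. It would be interesting to find the condition that replaces $S\subset M_0$ in higher dimensions and for quasi-periodic fields.

\end{document}
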